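\documentclass[aps,onecolumn]{revtex4}
\usepackage{amssymb,amsmath,bm}

\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ito}{It{\^o}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\mom}[1]{\hat m^{(#1)}}
\newcommand{\bmom}[1]{\hat{\mathbf{m}}^{(#1)}}

\begin{document}

\title{How to derive the finite-difference moments of a 2nd order Langevin process\\ without a Taylor--\Ito\ expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
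When the velocities of a second order Langevin process are reconstructed from noisy positions, the moments of their
increments are biased. For small time steps and weak Gaussian measurement noise, Lehle and Peinke found the first order
terms of these moments and the functional form of all higher terms by a formal Taylor--\Ito\ calculation. Here both results
are proved by iterating a single identity for a characteristic function. No multiple stochastic integrals occur, and the
remainder is known exactly. For smooth coefficients of polynomial growth and a stationary process with finite moments, the
error bounds hold after smoothing in phase space. They hold pointwise if, in addition, the noise amplitude and the
derivatives of the coefficients are bounded, the density is a Schwartz function, and driving noise and measurement noise
together are uniformly non-degenerate. An example shows that the last condition cannot be omitted.
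\end{abstract}

\maketitle

\section{Introduction}
\label{sec_intro}

\noindent Fluctuating signals are often described by a Langevin equation. A Markov analysis recovers the drift and
diffusion functions of this equation from the first two conditional moments of the increments of the signal
\cite{siegert98,friedrich11}. For a system with inertia the equation is of second order,
\begin{equation}\label{sde}
\ddot\bX=\bff(\bX,\dot\bX)+\bg(\bX,\dot\bX)\,\bxi(t),\qquad \bX\in\mathbb{R}^N,
\end{equation}
where $\bxi$ is standard Gaussian white noise and \Ito's convention applies. The Markovian variable is then
$\bY=(\bY_1,\bY_2):=(\bX,\dot\bX)$. It is taken to be stationary with density $\rho$, and $\bD:=\bg\bg^t$ denotes the
diffusion matrix.

Typically an experiment records only noisy positions, and a difference quotient with step size $\theta$ has to stand in
for the velocity,
\begin{equation}
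\bY_1^*(t):=\bX(t)+\bG(t),\qquad \bY_2^*(t):=\frac{\bY_1^*(t+\theta)-\bY_1^*(t)}{\theta}.
\end{equation}
The errors $\bG(t)$ are centered Gaussian vectors with covariance matrix $\bV$, independent for different times and
independent of the process. For a time increment $\tau$, the data give access to the moments
\begin{equation}\label{def_m}
\bmom{k}(\by):=\big\langle \bA^k\,\delta(\bY^*(0)-\by)\big\rangle,\qquad
\bA:=\bY_2^*(\tau)-\bY_2^*(0),\qquad k=0,1,2,
\end{equation}
where $\bA^k$ is a dyadic power. The conditional moments are $\bmom{k}/\mom{0}$.

The central result of Lehle and Peinke \cite{lehle15} expresses $\bmom{k}$ to first order in terms of $\rho$, $\bff$, $\bD$
and $\bV$ (their Eq.~(34)) and gives the form of all higher order terms (their App.~B). Their derivation inserts a
Taylor--\Ito\ series into an infinite moment expansion. Six mixed moments are evaluated, half-integer orders are removed by
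a parity argument, and general products of multiple stochastic integrals are classified. Both series are treated formally.
Later, Br\"uckner, Ronceray and Broedersz \cite{brueckner20} obtained the leading corrections for projections on smooth
basis functions, again from a Taylor--\Ito\ expansion (see \cite{low26} for the order of the neglected terms). Rigorous
expansions for $N=1$, $\tau=\theta$, $\bV=\mathbf{0}$ and coefficients that depend on the velocity alone go back to Gloter
\cite{gloter}.

The purpose of this paper is a short proof of the result of \cite{lehle15}, for any dimension, any ratio $\tau/\theta$
and to any order. The idea is to leave the trajectory unexpanded. The reconstruction error is a weighted integral of
$d\bY_2$, so in the characteristic function it merely shifts the velocity derivative in the generator of the process.
The separate tools are known. Weighted integrals of this kind are used in \cite{gloter,ferretti20}. The shifted generator
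is the tilted generator of Feynman--Kac theory \cite{chetrite15}. For fully observed processes, finite-time corrections
have been derived from the generator in \cite{friedrich02,lade09}, and measurement noise has been treated as a Gaussian
convolution in \cite{lehle11}.

Orders of magnitude will refer to a parameter $\eps\le1$ with
\begin{equation}\label{scaling}
0<\tau\le\eps,\qquad 0<\theta\le\eps,\qquad |\bV|/\theta^2\le\eps .
\end{equation}
Up to a constant factor in $\eps$, this includes the regime of \cite{lehle15}, where $\tau$ and $\theta$ are comparable to
$\eps$ and $\bV=O(\eps^3)$. Constants never depend on $\tau$, $\theta$, $\bV$ or $\eps$. In \cite{lehle15}, $\bff$ and
$\bg$ are taken to be smooth and of order one. Error estimates need a precise version of this. The following is assumed
throughout.
\begin{itemize}
\item[(H1)] The functions $\bff$, $\bg$ are smooth, they and their derivatives grow at most polynomially, and all moments
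of $\rho$ are finite.
\end{itemize}
This gives error bounds for the moments averaged with a smooth kernel. Bounds at individual points $\by$ will be proved
under a further assumption.
\begin{itemize}
\item[(H2)] The function $\bg$ and all derivatives of $\bff$ and $\bg$ of order at least one are bounded, $\rho$ is a
Schwartz function, and for a constant $c_0>0$ and all $\by$
\begin{equation}\label{nondeg}
\bD(\by)+\frac{\bV}{\eps\theta^2}\;\ge\;c_0\,\mathbf{Id}.
\end{equation}
\end{itemize}
Condition (\ref{nondeg}) holds for every $\bV$, including $\bV=\mathbf{0}$, if $\bD$ is uniformly positive definite. It
holds for every $\bg$ if $\bV\ge c_0\eps^3\,\mathbf{Id}$.

The proof takes three steps. In Sec.~\ref{sec_char} the characteristic function of the data is written in an exact form.
It is expanded in Sec.~\ref{sec_expansion}, and the moments are read off in Sec.~\ref{sec_moments}, which ends with the
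full statement of the result. Section~\ref{sec_embedding} gives the consequences for the conditional moments. The
appendices deal only with the passage from smoothed to pointwise bounds. It is carried out in App.~\ref{app_pointwise},
and App.~\ref{app_example} shows that it can fail without Eq.~(\ref{nondeg}).

\section{Characteristic function of the noisy values}
\label{sec_char}

\noindent All three moments are contained in one function of $\bq=(\bq_1,\bq_2)\in\mathbb{R}^{2N}$ and
$\br\in\mathbb{R}^N$,
\begin{equation}\label{def_Phi}
\Phi(\bq,\br):=\big\langle e^{\ii\bq\cdot\bY^*(0)+\ii\br\cdot\bA}\big\rangle,\qquad
\int e^{\ii\bq\cdot\by}\,\bmom{k}(\by)\,d\by=(-\ii\p_{\br})^k\Phi\big|_{\br=\mathbf{0}} .
\end{equation}
The phase in $\Phi$ is the sum of a contribution of the process and an independent contribution of the measurement noise.

To write down the first one, put $T:=\tau+\theta$. Let $\beta(s)$ be the ramp that equals $1$ for $s\le0$, $1-s/\theta$
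for $0\le s\le\theta$, and $0$ for $s\ge\theta$. For $\Delta=0$ and $\Delta=\tau$, an integration by parts gives
\begin{equation}
\frac{\bX(\Delta+\theta)-\bX(\Delta)}{\theta}=\frac1\theta\int_\Delta^{\Delta+\theta}\bY_2\,ds
=\bY_2(0)+\int_0^T\beta(s-\Delta)\,d\bY_2(s).
\end{equation}
The process thus contributes $\int_0^T\alpha\,d\bY_2$ to $\bA$, with $\alpha(s):=\beta(s-\tau)-\beta(s)$. Both weights take
values in $[0,1]$. The phase factor of the process is $E(T)$, where
\begin{equation}\label{def_E}
E(s):=\exp\Big(\ii\bq\cdot\bY(0)+\ii\int_0^s\bk\cdot d\bY_2\Big),\qquad \bk(s):=\beta(s)\,\bq_2+\alpha(s)\,\br .
\end{equation}

The measurement noise contributes the Gaussian variable
\begin{equation}
\frac1\theta\Big\{(\theta\bq_1-\bq_2+\br)\cdot\bG(0)+(\bq_2-\br)\cdot\bG(\theta)-\br\cdot\bG(\tau)+\br\cdot\bG(T)\Big\}.
\end{equation}
Its four terms are independent, except that the middle two merge for $\tau=\theta$. With the Kronecker symbol
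$\delta_{\tau,\theta}$ and the abbreviation $|\bz|_V^2:=\bz^t\bV\bz/\theta^2$, its variance is
\begin{equation}\label{def_Q}
Q=|\theta\bq_1-\bq_2+\br|_V^2+|\bq_2-(1+\delta_{\tau,\theta})\br|_V^2+(2-\delta_{\tau,\theta})\,|\br|_V^2 .
\end{equation}
Without any approximation, therefore,
\begin{equation}\label{factorization}
\Phi=e^{-Q/2}\,\langle E(T)\rangle .
\end{equation}

\section{Expansion of $\Phi$}
\label{sec_expansion}

\noindent Let $h(\by)$ be smooth and, with its derivatives, of polynomial growth. Write $\hat\p_j$ for the derivative with
respect to the $j$-th component of $\by_2$, and sum over repeated indices. Since
$dE=E\,(\ii\bk\cdot d\bY_2-\frac12\bk^t\bD\bk\,ds)$, \Ito's formula shows that the drift of $E\,h(\bY)$ is
$E\,(L_sh)(\bY)$, with
\begin{equation}\label{def_L}
L_s:=\by_2\cdot\p_{\by_1}+f_j\nabla_j+\tfrac12D_{ij}\nabla_i\nabla_j,\qquad \nabla_j:=\hat\p_j+\ii\kappa_j(s).
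\end{equation}
The stochastic integral in \Ito's formula has mean zero, because $|E|=1$ and $\bY$ is stationary with finite moments. With
${\cal F}[h]:=\int e^{\ii\bq\cdot\by}\rho\,h\,d\by$ this gives the identity on which the proof rests,
\begin{equation}\label{identity}
\big\langle E(s)\,h(\bY(s))\big\rangle={\cal F}[h]+\int_0^s\big\langle E(s')\,(L_{s'}h)(\bY(s'))\big\rangle\,ds'.
\end{equation}
The integrand has the same form as the left hand side, so the identity can be inserted into itself. Starting from $h=1$,
and writing $S_a$ for the simplex $0<s_1<\dots<s_a<T$, one obtains for every $n$
\begin{equation}\label{iterated}
\langle E(T)\rangle=\sum_{a=0}^n\int_{S_a}{\cal F}[L_{s_1}\cdots L_{s_a}1]\,d^as
+\int_{S_{n+1}}\big\langle E(s_1)\,(L_{s_1}\cdots L_{s_{n+1}}1)(\bY(s_1))\big\rangle\,d^{n+1}s .
\end{equation}
The term $a=0$ is ${\cal F}[1]$.

A function of $(\bq,\br)$ will be called $O(\eps^n)$ if it and its first two $\br$-derivatives are bounded by $\eps^n$
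times a fixed polynomial in $|\bq|+|\br|$. Orders add under multiplication. Every integrand in Eq.~(\ref{iterated}) is
$O(1)$. Indeed, $L_{s_1}\cdots L_{s_a}1$ is a polynomial in the $\bk(s_i)$ whose coefficients are fixed functions of $\by$
of polynomial growth. An $\br$-derivative of $E(s)$ only brings down a component of
\begin{equation}\label{alpha_moments}
\int_0^s\alpha\,d\bY_2=\alpha(s)\bY_2(s)-\int_0^s\dot\alpha\,\bY_2\,ds',
\end{equation}
which has bounded moments by stationarity and $\int|\dot\alpha|\,ds'\le2$.

As $S_a$ has volume at most $(2\eps)^a$, the $a$-th term of Eq.~(\ref{iterated}) is $O(\eps^a)$ and the remainder is
$O(\eps^{n+1})$. Moreover $Q\ge0$ and $Q=O(\eps)$, so $e^{-Q/2}$ differs from its Taylor polynomial of degree $n$ by
$O(\eps^{n+1})$. Equation~(\ref{factorization}) becomes
\begin{equation}\label{expansion}
\Phi=\sum_{a+b\le n}\frac{(-Q/2)^b}{b!}\int_{S_a}{\cal F}[L_{s_1}\cdots L_{s_a}1]\,d^as+O(\eps^{n+1}).
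\end{equation}

\section{Moments $\bmom{k}$}
\label{sec_moments}

\noindent For $n=1$, only $L_s1=\ii\bk\cdot\bff-\frac12\bk^t\bD\bk$ has to be integrated over $[0,T]$. This takes five
elementary integrals,
\begin{equation}\label{integrals}
\int\beta=\frac\theta2,\qquad \int\beta^2=\frac\theta3,\qquad \int\alpha=\tau,\qquad
\int\alpha^2=:\psi,\qquad \int\alpha\beta=\frac{\tau-\psi}{2}.
\end{equation}
The third and fifth hold because $\alpha+\beta$ is the ramp delayed by $\tau$, so that $\int(\alpha+\beta)=\tau+\theta/2$
and $\int(\alpha+\beta)^2=\tau+\theta/3$. The graph of $\alpha$ is a trapezoid with two flanks of width
$\mu:=\min(\tau,\theta)$, a plateau of width $|\tau-\theta|$ and height $\mu/\theta$. Hence
\begin{equation}\label{def_psi}
\psi=\frac{\mu^2}{\theta^2}\Big(\frac{2\mu}{3}+|\tau-\theta|\Big)
=\begin{cases}\tau^2/\theta-\tau^3/(3\theta^2), & \tau<\theta,\\ \tau-\theta/3, & \tau\ge\theta.\end{cases}
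\end{equation}
The terms of $Q$ that contain $\theta\bq_1$ are $O(\eps^2)$. Equation~(\ref{expansion}) thus reads
\begin{align}
\Phi={\cal F}\Big[\,1&+\ii\Big(\frac\theta2\bq_2+\tau\br\Big)\cdot\bff
-\frac\theta6\,\bq_2^t\bD\bq_2-\frac{\tau-\psi}{2}\,\br^t\bD\bq_2-\frac\psi2\,\br^t\bD\br\nonumber\\
&-\frac{\bq_2^t\bV\bq_2}{\theta^2}-(2+\delta_{\tau,\theta})\frac{\br^t\bV(\br-\bq_2)}{\theta^2}\,\Big]+O(\eps^2).
\end{align}
Now apply $(-\ii\p_{\br})^k$ at $\br=\mathbf{0}$ and undo the Fourier transform, which turns $\ii\bq_2$ into $-\hat\p$.
The outcome is Eq.~(34) of \cite{lehle15},
\begin{subequations}\label{result}
\begin{align}
\mom{0}&=\rho-\frac\theta2\,\hat\p_i[\rho f_i]+\frac\theta6\,\hat\p_i\hat\p_j[\rho D_{ij}]
+\frac{V_{ij}}{\theta^2}\,\hat\p_i\hat\p_j\rho+O(\eps^2),\label{result0}\\
\mom{1}_i&=\tau\rho f_i-\frac{\tau-\psi}{2}\,\hat\p_j[\rho D_{ij}]
+(2+\delta_{\tau,\theta})\frac{V_{ij}}{\theta^2}\,\hat\p_j\rho+O(\eps^2),\\
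\mom{2}_{ij}&=\psi\,\rho D_{ij}+2(2+\delta_{\tau,\theta})\frac{V_{ij}}{\theta^2}\,\rho+O(\eps^2).
\end{align}
\end{subequations}

The higher orders are equally visible in Eq.~(\ref{expansion}). The time integrals involve only products of the weights
$\alpha(s_i)$ and $\beta(s_i)$. Between the break points $0,\tau,\theta,T$ these are affine functions of $s_i/\theta$ and
$\tau/\theta$. An integral over $S_a$ is therefore $\theta^a$ times a polynomial in $\tau/\theta$, on either side of
$\tau=\theta$. The factor $Q^b$ supplies $b$ entries of $\bV/\theta^2$ and possibly further powers of $\theta$. These are
counted in $a$, and terms that then have $a+b>n$ join the remainder. Thus, for every $n$, each component of the moments is
given by a finite sum
\begin{equation}\label{all_orders}
\mom{k}=\sum_{a+b\le n}c(\by)\,\theta^aP(\tau/\theta)\,(V/\theta^2)^b+O(\eps^{n+1}),
\end{equation}
in general with several terms for each pair $(a,b)$. Here $(V/\theta^2)^b$ stands for a product of $b$ entries, and $c$ is
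determined by $\rho$, $\bff$ and $\bD$. The coefficients of the polynomial $P$ depend only on whether $\tau<\theta$,
$\tau=\theta$ or $\tau>\theta$, and $\theta^aP(\tau/\theta)=O(\eps^a)$. For a fixed ratio $\tau/\theta$, the terms of order
$n$ are multiples of $\tau^{n-b}(V/\tau^2)^b$. As functions of $\tau$ they lie in the span of
\begin{equation}\label{basis}
\{\tau^n,\tau^{n-3},\dots,\tau^{-2n}\},
\end{equation}
which is the function base found in App.~B of \cite{lehle15}.

The Fourier transform of the remainder in Eq.~(\ref{all_orders}) is bounded by $\eps^{n+1}$ times a polynomial in
$|\bq|$. This bound becomes integrable when it is multiplied by the transform of a Schwartz function. That proves the
first part of the following statement. The second part is proved in App.~\ref{app_pointwise}.

\medskip
\noindent{\bf Result.} {\em Assume (H1) and Eq.~(\ref{scaling}). Then Eqs.~(\ref{result}) and (\ref{all_orders}) hold
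uniformly in $\by$ after convolution with any fixed Schwartz kernel, derivatives of $\rho$ being taken in the sense of
distributions. If (H2) holds as well, the moments are smooth functions, and these equations hold without convolution,
uniformly in $\by$ and for each $\by$-derivative.}

\section{Consequences for the embedding approaches}
\label{sec_embedding}

\noindent Assume (H2), fix a point with $\rho(\by)>0$, and let $\eps$ be small. Then $1/\mom{0}$ can be expanded in a
geometric series. Products of terms as in Eq.~(\ref{all_orders}) are again such terms, so the conditional moments also
have expansions of that form.

The standard embedding approach ignores the reconstruction error. For $\bV=\mathbf{0}$ and $\tau$ comparable to $\eps$,
Eq.~(\ref{result}) shows that its estimates of drift and diffusion are
\begin{equation}
\frac{\mom{1}_i}{\tau\mom{0}}=f_i-\frac{1-\psi/\tau}{2\mom{0}}\,\hat\p_j\big[\mom{0}D_{ij}\big]+O(\eps),\qquad
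\frac{\mom{2}_{ij}}{\tau\mom{0}}=\frac\psi\tau\,D_{ij}+O(\eps).
\end{equation}
By Eq.~(\ref{integrals}), the spurious drift is proportional to the overlap $\int\alpha\beta$ of the two weights.

The modified approach of \cite{lehle15} chooses $\theta=\tau$. Then $\psi=2\tau/3$, and
\begin{equation}
\frac{\mom{1}_i}{\mom{0}}=\tau\Big(f_i-\frac{\hat\p_j[\rho D_{ij}]}{6\rho}\Big)
+\frac{3V_{ij}\hat\p_j\rho}{\tau^2\rho}+O(\eps^2),\qquad
\frac{\mom{2}_{ij}}{\mom{0}}=\frac{2\tau}{3}D_{ij}+\frac{6V_{ij}}{\tau^2}+O(\eps^2).
\end{equation}
These are its regression equations, and Eq.~(\ref{basis}) lists the regression functions for the higher orders. The
numerical test case of \cite{lehle15} has $f=-y_1-3y_2$, $g=1$ and $\rho\propto e^{-3|\by|^2}$. It satisfies (H2) with and
without measurement noise.

\section{Conclusions}

\noindent The moment equations of Lehle and Peinke follow from one identity, Eq.~(\ref{identity}), and one Gaussian
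variance, Eq.~(\ref{def_Q}). The coefficients caused by the differencing scheme are integrals of a ramp and a trapezoid.
Each iteration of the identity yields a full power of the time step, so half-integer orders never appear and no separate
analysis of the higher order terms is needed.

Because the phase factor has modulus one, the same calculation bounds the remainder for the smoothed moments under (H1).
Under (H2), one additional estimate makes these bounds pointwise.

\appendix

\section{Pointwise error bounds}
\label{app_pointwise}

\noindent Assume (H2). The main task is to show that, for every $p$,
\begin{equation}\label{decay}
|\Phi(\bq,\br)|\le C_p\,(1+|\bq|)^{-p}\qquad\text{for all }\bq,\br .
\end{equation}
This is done by an energy estimate of the type used by Oleinik for degenerate parabolic equations \cite{oleinik73}. The
constants $C$, $C_p$ may depend on $p$, but not on $\bq$ or $\br$.

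A textbook fact is needed \cite{krylov80,kunita90}. Let the coefficients of an \Ito\ equation and all their spatial
derivatives be continuous, with bounded derivatives of every order at least one. Then the conditional expectation of a
terminal function that is bounded with all its derivatives solves Kolmogorov's backward equation, and its spatial
derivatives are continuous and bounded. Apply this to the pair $(\bY,Z)$ with $dZ=\bk\cdot d\bY_2$ and to the terminal
function $e^{\ii Z}$. It follows that
\begin{equation}
u(s,\by):=\Big\langle\exp\Big(\ii\int_s^T\bk\cdot d\bY_2\Big)\,\Big|\,\bY(s)=\by\Big\rangle
\quad\text{solves}\quad -\p_su=L_su,\quad u(T,\cdot)=1,
\end{equation}
and $\Phi=e^{-Q/2}{\cal F}[u(0,\cdot)]$. The derivatives of $u$ are bounded for fixed $\bq$ and $\br$, which justifies the
integrations by parts below.

Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$ with the weight $\omega:=(1+|\by|^2)^{-N-1}$. With sums over all
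$\by$-derivatives $\p^\gamma$ of order at most $p$, define
\begin{equation}
e_p:=\sum\|\p^\gamma u\|^2,\qquad d_p:=\sum\|\bg^t\nabla\p^\gamma u\|^2,\qquad \nu_p:=\sum\|\nabla\p^\gamma u\|^2 ,
\end{equation}
and set all three to zero for $p=-1$. Since $\bk$ is real and independent of $\by$, the operator $\nabla$ commutes with
derivatives and obeys the usual rule of integration by parts. If $L$ denotes $L_s$ for $\bk=\mathbf{0}$, then
$L|h|^2=2\,\mathrm{Re}(\bar hL_sh)+|\bg^t\nabla h|^2$. The formal adjoint satisfies $|L^\dagger\omega|\le C\omega$ by (H2).
Therefore
\begin{equation}\label{dissipation}
2\,\mathrm{Re}\,(h,L_sh)\le C\|h\|^2-\|\bg^t\nabla h\|^2 .
\end{equation}

Now let $h=\p^\gamma u$ with $|\gamma|\le p$. By the product rule, $-\p_sh-L_sh$ is a sum of terms in which derivatives
fall on the coefficients of $L_s$. Their scalar products with $h$ are bounded as follows, where $w$ denotes a derivative
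of $u$.
\begin{enumerate}
\item The terms from $\by_2\cdot\p_{\by_1}$ and $f_j\nabla_j$ contribute at most $C(e_p+\nu_{p-1})$.
\item If exactly one derivative falls on $\bD$, the term is a multiple of $g_{il}(\p g_{jl})\nabla_i\nabla_jw$, with $w$ of
order at most $p-1$. Moving $\nabla_i$ onto $h$ gives the bound $C(d_p+e_p)^{1/2}\nu_{p-1}^{1/2}$.
\item If several derivatives fall on $\bD$, the term is $\chi\nabla_i\nabla_jw$, with $w$ of order at most $p-2$ and with
$\chi$ bounded together with its derivatives. Write $h=\p h'$. Moving this derivative to the other factor and $\nabla_i$
onto $h'$ gives the bound $C(e_p+\nu_{p-1})$.
\end{enumerate}
Together with Eq.~(\ref{dissipation}) and Young's inequality, this yields
\begin{equation}\label{energy}
-\dot e_p+\tfrac12d_p\le C(e_p+\nu_{p-1}).
\end{equation}

Applying Eq.~(\ref{nondeg}) to the vector $\nabla w=\hat\p w+\ii\bk w$ gives
$c_0|\nabla w|^2\le|\bg^t\nabla w|^2+2|\hat\p w|^2+2\eps^{-1}|\bk|_V^2|w|^2$. Hence
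\begin{equation}
\nu_{p-1}\le C\big(d_{p-1}+e_p+\eps^{-1}|\bk|_V^2\,e_{p-1}\big),\qquad
\int_0^T\eps^{-1}|\bk|_V^2\,ds\le4\big(|\bq_2|_V^2+|\br|_V^2\big)\le36\,Q,
\end{equation}
where the final step uses the last two terms of Eq.~(\ref{def_Q}). Put $K_p:=\sup_se_p+\int_0^Td_p\,ds$. Gronwall's
inequality, applied to Eq.~(\ref{energy}) backwards from $T\le2$, now gives $K_p\le C+C(1+Q)K_{p-1}$. By induction
$K_p\le C(1+Q)^p$, and so $e^{-Q/2}e_p(0)^{1/2}\le C$. Integrating by parts up to $p$ times in ${\cal F}[u(0,\cdot)]$ and
using the Cauchy--Schwarz inequality proves Eq.~(\ref{decay}), because $\rho$ is a Schwartz function.

Next, Eq.~(\ref{decay}) is transferred to the moments. The $\br$-derivatives of $\Phi$ are bounded by moments of $\bA$,
which are bounded by Eqs.~(\ref{scaling}) and (\ref{alpha_moments}). Taylor's formula gives Landau's inequality
$\sup|\varphi'|^2\le4\sup|\varphi|\,\sup|\varphi''|$ for functions on the real line. Applied twice along coordinate lines
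in $\br$, it extends Eq.~(\ref{decay}) to the first and second $\br$-derivatives. So the Fourier transforms of the
$\bmom{k}$ obey Eq.~(\ref{decay}) for every $p$. The same is true of each explicit term in Eq.~(\ref{all_orders}), since
the functions $c$ are Schwartz functions.

Finally, let $R(\bq)$ be the Fourier transform of the remainder when Eq.~(\ref{all_orders}) is carried to order $n+1$. For
some $M$ and every $p$, it satisfies both
\begin{equation}
|R|\le C\eps^{n+2}(1+|\bq|)^M\qquad\text{and}\qquad |R|\le C_p(1+|\bq|)^{-p}.
\end{equation}
The geometric mean with weights $\frac{n+1}{n+2}$ and $\frac1{n+2}$ gives $|R|\le C_p\,\eps^{n+1}(1+|\bq|)^{M-p/(n+2)}$.
As $p$ is arbitrary, Fourier inversion shows that this remainder and each of its derivatives are $O(\eps^{n+1})$, uniformly
in $\by$. The explicit terms of order $n+1$ satisfy the same bound. This proves the pointwise form of
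Eq.~(\ref{all_orders}) and, for $n=1$, of Eq.~(\ref{result}).

\section{A degenerate example}
\label{app_example}

\noindent This appendix is not part of the proof. It shows that smoothness alone does not make Eq.~(\ref{result}) true
pointwise. Let $N=1$ and $V=0$, and let $\rho$ be the standard Gaussian density in the plane. Choose a smooth, compactly
supported $g$ with $g=y_1$ near the origin, and put $f:=-y_1+\hat\p(\rho g^2)/(2\rho)$. Then $\rho$ solves the stationary
Fokker--Planck equation, and all of (H1) and (H2) holds except Eq.~(\ref{nondeg}).

The origin is a fixed point, with linearization $\ddot J=-J+J\xi$. Let $J_1$ and $J_2$ be the solutions with initial
values $(1,0)$ and $(0,1)$. For the process started at $\eta\by$, the quotient $X(\theta)/\eta$ tends in probability to
$y_1J_1(\theta)+y_2J_2(\theta)$ as $\eta\to0$. For the stationary process, Fatou's lemma therefore gives
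\begin{equation}
\liminf_{\eta\to0}\;\eta^{-2}\,\mathrm{Prob}\big(|X(0)|<\eta,\,|X(\theta)|<\eta\big)\;\ge\;
4\rho(\mathbf{0})\,\big\langle|J_2(\theta)|^{-1}\big\rangle .
\end{equation}
The event on the left confines $\bY^*(0)$ to a parallelogram of area $4\eta^2/\theta$ around the origin. If
Eq.~(\ref{result0}) held uniformly near the origin, $\mom{0}$ would be bounded there, uniformly for
$\eps/2\le\theta\le\eps$. Then $\int_{\eps/2}^{\eps}|J_2(\theta)|^{-1}d\theta$ would have a finite mean.

The \Ito\ and Stratonovich forms of the linearized equation agree. By the support theorem \cite{stroock72}, $J_2$ therefore
has positive probability of staying within any given distance, on $[0,\eps]$, of a solution in which $\xi$ is replaced by
a smooth function. The constant $1-\Omega^2$ gives the solution $\sin(\Omega s)/\Omega$, which changes sign in
$(\eps/2,\eps)$ for large $\Omega$. So $J_2$ has a zero in this interval with positive probability. As $J_2$ is
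continuously differentiable, the integral diverges on that event. This is a contradiction, however small $\eps$ is.

\end{document}
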